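# The Number of Exposed Corners in $l_p$ Approximation, $0<p<1$

Claude

*Autonomous unpublished manuscript*

Owens and Sreedharan reduced best $l_p$ approximation from an $n$-dimensional subspace of $\mathbb R^m$, $0<p<1$, to a search through at most $\binom mn$ corners of a section of the unit ball. Only the corners that are vertices of the convex hull of this section are needed. We show that, for fixed $p$ and $n$, there can be $(1-o(1))\binom mn$ such corners as $m\to\infty$. There can be $e^{-\epsilon n}\binom mn$ of them whenever $m/n$ exceeds a constant depending only on $p$ and $\epsilon$. In contrast, if $m-n\ge3$ is fixed and $m$ is large, the bound can be lowered by a constant factor depending on $p$ and $m-n$.

## 1. Introduction

Let $Ax=b$ be an inconsistent system of $m$ real linear equations, and let the range $K$ of $A$ have dimension $n\ge1$. Fix $0<p<1$ and write $\|y\|_p=\sum_j|y_j|^p$. We are concerned with the problem

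(P) Minimize $\|b-Ax\|_p$.

Let $Y$ be the span of $K$ and $b$, and let $B=\{y\in Y:\|y\|_p\le1\}$. Owens and Sreedharan [8] obtain an optimal residual by rescaling a solution of

(P\*) Maximize over $B$ a linear form on $Y$ whose kernel is $K$.

They prove that every solution of (P\*) is a *corner* of $B$, and that there are at most $\binom mn$ corners, opposite points being counted once. Their Algorithm 6.4 examines all of them.

The list of corners depends only on $Y$, and we ask how far it can be shortened. Since $B$ is not convex, a corner may lie in the interior of its convex hull. Such a corner solves (P\*) for no hyperplane $K\subset Y$. We call a corner *exposed* if it is the unique solution of (P\*) for some $K$. The exposed corners form the shortest list that contains a solution for every $K$. Let $V_p(m,n)$ be their largest possible number, over all $(n+1)$-dimensional subspaces $Y$ of $\mathbb R^m$.

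Our main result is that

$$V_p(m,n)\ge\left(1-Cn^2m^{-p(1-p)/63}\right)\binom mn, \tag{1.1}$$

where $C$ depends only on $p$. Thus, for fixed $n$, not even the leading constant in the bound of [8] can be improved. A second construction shows that no factor $e^{-\epsilon n}$ can be gained once $m/n$ is large in terms of $p$ and $\epsilon$.

Although $\binom mn$ is symmetric in $n$ and $k=m-n$, the number $V_p$ is not. We show that $V_p(m,m-k)=\binom mk$ for $k\le2$, whereas

$$0<\lim_{m\to\infty}V_p(m,m-k)\Big/\binom mk<1\qquad\text{for every } k\ge3. \tag{1.2}$$

Both constructions have two stages. First, auxiliary equations are added to expose corners formed by a small number of principal equations. Then each principal equation is split into many nearby ones. Splitting requires no further auxiliary equations, so these end up as a negligible part of the system.

## 2. Basic Notions

A basis identifies $Y$ with $\mathbb R^{n+1}$. The coordinates of $\mathbb R^m$ become linear forms $r_1,\dots,r_m$ of rank $n+1$, which we call a *system*, and $\|\cdot\|_p$ becomes

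$$f(x)=\sum_{j=1}^m|r_j(x)|^p .$$

We allow positive weights in this sum, since they can be absorbed into the forms. A system satisfies the *Haar condition* if any $n+1$ of its forms are independent. A vector $x\ne0$ is a *corner* if the forms vanishing at $x$ have rank $n$. Proportional corners are identified.

We use two facts from [8, Theorems 4.5 and 5.6]. A nonzero linear form attains its maximum over $B=\{f\le1\}$ only at corners. The number of corners is at most $\binom mn$, with equality under the Haar condition. It follows that the convex hull of $B$ is a polytope whose vertices are the exposed corners.

A linear form $\varphi$ *exposes* $x\neq0$ if

$$\frac{|\varphi(z)|^p}{f(z)}<\frac{|\varphi(x)|^p}{f(x)}\qquad\text{for all } z\notin\mathbb Rx. \tag{2.1}$$

By the first fact, it suffices to check (2.1) when $z$ is a corner. By homogeneity, (2.1) holds if and only if $\varphi(x)\ne0$ and

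$$f(x+h)>f(x)\qquad\text{whenever } \varphi(h)=0,\ h\ne0. \tag{2.2}$$

The Euclidean norm and inner product are $|\cdot|$ and $(\cdot\mid\cdot)$. Unless otherwise stated, $c$ and $C$ are positive constants depending only on $p$. For real $s$ and $t\ne0$,

$$\big||t+s|^p-|t|^p\big|\le\min\{|s|^p,\ |t|^{p-1}|s|\}, \tag{2.3}$$

$$|t+s|^p\ge|t|^p+p|t|^{p-1}(\operatorname{sgn}t)\,s-C|t|^{p-2}s^2. \tag{2.4}$$

The second inequality holds because $(|1+u|^p-1-pu)/u^2$ is bounded.

**Lemma 2.1.** *The maximum $V_p(m,n)$ is attained by a rational system satisfying the Haar condition. It is nondecreasing in $m$.*

*Proof.* Take an extremal system, and choose disjoint neighborhoods of its exposed corners in projective space. Let $\varphi$ expose $x$. For every sufficiently close system $f'$, all maximizers of $|\varphi|^p/f'$ lie in the neighborhood of $x$, and one of them is a vertex of the new convex hull. Hence all nearby systems are extremal, and rational Haar systems are dense. For the last assertion, append a zero form. Q.E.D.

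*Remark 2.2.* A Haar system may have only $n+1$ exposed corners. Take its first $n+1$ forms as coordinates and let the weights of the others tend to zero. The corner directions do not change. In the limit, every corner off the coordinate axes lies strictly inside the convex hull of the signed unit vectors.

## 3. Definitions and Lemmas

The first lemma is classical in substance; see Schoenberg [10] and Björck [2].

**Lemma 3.1.** *Let $\tau_1,\dots,\tau_L$ be distinct real nodes, $L\ge2$. The matrix $\Gamma=(|\tau_i-\tau_j|^p)$ is invertible. There are positive weights $w_l$ such that $g(t)=\sum_lw_l|t-\tau_l|^p$ equals $1$ at the nodes and exceeds $1$ elsewhere.*

*Proof.* Maximize $w^T\Gamma w$ over probability vectors, and call the maximum $\gamma$. Since $\gamma>0$, at least two weights are positive. The corresponding $g$ equals $\gamma$ at nodes of positive weight and is at most $\gamma$ at the other nodes.

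Between consecutive nodes of positive weight, $g$ is strictly concave. Beyond the extreme ones, it increases strictly outward. Thus $g>\gamma$ except at nodes of positive weight, and so all weights are positive. Divide them by $\gamma$.

If $\Gamma u=0$, then $\sum u_l=w^T\Gamma u=0$. The formula $|t|^p=c\int_0^\infty(1-\cos t\omega)\,\omega^{-1-p}d\omega$ now gives

$$0=u^T\Gamma u=-c\int_0^\infty\Big|\sum_lu_le^{i\tau_l\omega}\Big|^2\omega^{-1-p}\,d\omega ,$$

whence $u=0$. Q.E.D.

**Definition 3.2.** Let $x$ be a corner at which exactly $n$ forms vanish. Let $G_x$ be the sum of the other terms of $f$, so that $G_x$ is smooth near $x$. We call $x$ *balanced* if it is exposed by the differential of $G_x$ at $x$.

**Lemma 3.3.** *Suppose that a system consists of $N$ principal forms $a_1,\dots,a_N$ and $M$ auxiliary forms. Suppose that it has $v$ balanced corners at which only principal forms vanish. Then*

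$$V_p(NL+M,n)\ge vL^n\qquad\text{for every } L\ge2.$$

*Proof.* Here constants may depend on $L$. Choose a linear form $e$ vanishing at none of the $v$ corners, and normalize these corners by $e(x)=1$.

Apply Lemma 3.1 to the nodes $1,\dots,L$, rescale so that $\sum w_l=1$, and let $\gamma$ be the value of $g$ at the nodes. Choose real $u_l$ such that $\psi(s)=\sum_lu_l|s-l|^p$ equals $s^2$ at the nodes. If $d$ is the distance from $s$ to the set of nodes, then

$$g(s)-\gamma\ge cd^p,\qquad|\psi(s)-s^2|\le C(d^p+d^2). \tag{3.3.1}$$

For the first inequality, note that $(g(s)-\gamma)/d^p$ is positive and continuous off the nodes, with positive limits at the nodes and at infinity. The second follows from (2.3).

Given $\kappa>0$ and a small $\delta>0$, replace each term $|a_i|^p$ of $f$ by

$$\sum_{l=1}^L(w_l+\kappa\delta^{2-p}u_l)\,|a_i-\delta le|^p. \tag{3.3.2}$$

The weights are positive for small $\delta$. The resulting function $f_\delta$ belongs to a system of $NL+M$ forms, and $f_\delta\to f$ uniformly on the unit sphere as $\delta\to0$.

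On the hyperplane $e=1$, the sum (3.3.2) is a function $q_\delta(a_i)$ of $a_i$ alone. Putting $t=\delta s$ in (3.3.1), we obtain

$$q_\delta(t)-\gamma\delta^p-\kappa t^2\ge(\delta d)^p\big(c-C\kappa\delta^{2-p}-C\kappa(\delta d)^{2-p}\big).$$

Since $\delta d\le|t|+\delta$, there is a $\rho>0$, depending on $\kappa$, such that for all small $\delta$

$$q_\delta(t)\ge\gamma\delta^p+\kappa t^2\qquad(|t|\le\rho), \tag{3.3.3}$$

with equality at $t=\delta,2\delta,\dots,L\delta$.

Let $x$ be one of the $v$ corners. The $n$ forms vanishing at $x$ give affine coordinates $\xi=(\xi_1,\dots,\xi_n)$ on $e=1$, with origin $x$. Let $\varphi$ be the differential of $G_x^{1/p}$ at $x$. It exposes $x$, and $\varphi(x)^p=f(x)$ by homogeneity.

Choose $\kappa$ so that $G_x+\kappa|\xi|^2$ has positive definite Hessian at $x$. Then decrease $\rho$ so that, on the cube $U=\{\max|\xi_i|\le\rho\}$, the function $G_x$ is smooth, this Hessian remains positive definite, and $\varphi>0$. We make these choices for all $v$ corners at once, with disjoint cubes.

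Let $G_\delta$ be the part of $f_\delta$ arising from $G_x$. It tends to $G_x$ in $C^2(U)$. Hence, for small $\delta$,

$$\Phi=G_\delta+n\gamma\delta^p+\kappa|\xi|^2$$

is positive and strictly convex on $U$, and so is $\Phi^{1/p}$. By (3.3.3), $f_\delta\ge\Phi$ on $U$, with equality on the grid $\{\delta,\dots,L\delta\}^n$.

For a grid point $y$, let $\varphi_y$ be the linear form whose restriction to $e=1$ is the affine function tangent to $\Phi^{1/p}$ at $y$. Then $\varphi_y(y)^p=f_\delta(y)$, and $\varphi_y\to\varphi$ as $\delta\to0$. On $U\setminus\{y\}$ we therefore have

$$0<\varphi_y<\Phi^{1/p}\le f_\delta^{1/p}.$$

The complement of the interior of $U$ in projective space is compact, and $|\varphi|^p/f<1$ there. Thus $|\varphi_y|^p/f_\delta<1$ there as well when $\delta$ is small. Consequently $\varphi_y$ exposes $y$, and we have $vL^n$ exposed corners. Q.E.D.

## 4. Construction of Balanced Corners

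In the first construction the auxiliary forms make $B$ nearly Euclidean. The roundness of the ball controls large displacements from a corner, and the cusps of the principal terms control small ones.

**Lemma 4.1.** *There are constants $N_0$ and $C$, depending only on $p$, with the following property. If $N\ge N_0$, $N>n$ and $M=\lceil N^{62/(p(1-p))}\rceil$, then some system of $N$ principal and $M$ auxiliary forms has at least $(1-C/N)\binom Nn$ balanced corners at which only principal forms vanish.*

*Proof.* Let $a_1,\dots,a_N,g_1,\dots,g_M$ be independent standard Gaussian vectors in $\mathbb R^{n+1}$. Let $\mu$ be the $p$th absolute moment of a standard Gaussian variable. Put

$$F(z)=\frac1{M\mu}\sum_j|(g_j\mid z)|^p,\qquad f(z)=F(z)+N^{-10}\sum_i|(a_i\mid z)|^p,$$

and let $\epsilon=N^{-30/(1-p)}$. Note that $M^p\epsilon^2\ge N^2$.

Fix a set $S$ of $n$ principal indices. Let $x$ be a unit vector orthogonal to the $a_i$, $i\in S$, and chosen as a function of these alone. Almost surely no other form vanishes at $x$. It suffices to prove that $x$ is balanced with probability at least $1-C/N$. Write

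$$f=F+P_0+P_1,$$

where $P_0$ contains the principal terms with $i\in S$, and $P_1$ the other principal terms. Let $h^\perp$ denote the component of $h$ orthogonal to $x$. Each of the following five statements fails with probability at most $C/N$.

(i) *$P_1(x)\le1/N$, $|\nabla P_1(x)|\le1/N$, and for all $h$,*

$$P_1(x+h)\ge P_1(x)+(\nabla P_1(x)\mid h)-C|h|^2/N .$$

Outside an event of probability $C/N$, we have $|a_i|\le N^2$ and $|(a_i\mid x)|\ge N^{-2}$ for all $i\notin S$. Before multiplication by $N^{-10}$, the value is then at most $N^3$, the gradient has norm at most $N^5$, and the total quadratic term from (2.4) is at most $CN^9|h|^2$.

(ii) *$P_0(x+h)\ge N^{-12}|h^\perp|^p$ for all $h$.*

With probability at least $1-n/N^2$, each $a_i$, $i\in S$, is at distance at least $N^{-2}$ from the span of the other $n-1$. The dual basis in $x^\perp$ then has norms at most $N^2$. Hence $|h^\perp|\le N^2\sum_{i\in S}|(a_i\mid h)|$, and (ii) follows by subadditivity.

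(iii) *$|F(x+h)-F(x)|\le N^2|h|$ for all $h$.*

Put $t_j=(g_j\mid x)$ and $Z_j=\mu^{-1}|t_j|^{p-1}(\operatorname{sgn}t_j)g_j$. Since $t_j$ and $g_j^\perp$ are independent and $(p-1)(1+p)>-1$,

$$\mathbb EZ_j=x,\qquad\mathbb E|Z_j|^{1+p}\le CN .$$

By Markov's inequality, $M^{-1}\sum|Z_j|\le N^2$ with probability at least $1-C/N$. Now apply (2.3).

(iv) *$|\nabla F(x)-px|\le\epsilon$.*

We have $\nabla F(x)=pM^{-1}\sum Z_j$. Symmetrization with independent random signs gives

$$\mathbb E\Big|\sum_j(Z_j-x)\Big|^{1+p}\le4\,\mathbb E\Big(\sum_j|Z_j|^2\Big)^{(1+p)/2}\le4M\,\mathbb E|Z_1|^{1+p}.$$

The failure probability is therefore at most $CNM^{-p}\epsilon^{-2}\le C/N$.

(v) *$\big|F(z)-|z|^p\big|\le\epsilon|z|^p$ for all $z$.*

Take a $\theta$-net of the unit sphere with $\theta^p=\epsilon/4$ and at most $(3/\theta)^N$ points. At each of these points, Hoeffding's inequality for sub-Gaussian variables [11, Section 2.6] bounds the probability of $|F-1|>\epsilon/4$ by $2\exp(-cM\epsilon^2)\le2\exp(-cN^2)$. Thus $|F-1|\le\epsilon/4$ on the whole net with the required probability. Since $|F(z)-F(z')|\le F(z-z')$, the maximum $s$ of $F$ on the sphere satisfies $s\le1+\epsilon/4+\epsilon s/4$. Hence $s\le2$, and the same inequality gives (v).

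Assume (i)–(v), with $N_0$ sufficiently large. Let $h\ne0$ be orthogonal to $\nabla F(x)+\nabla P_1(x)$. By (2.2), we must show that $f(x+h)>f(x)$. From (i) and (iv),

$$|(x\mid h)|\le C|h|/N. \tag{4.1.1}$$

If $|h|\ge1$, then $|x+h|^2\ge3/2$, and

$$f(x+h)\ge(1-\epsilon)(3/2)^{p/2}>1+\epsilon+1/N\ge f(x).$$

If $|h|\le1$, then the mean value theorem, (2.4) and (4.1.1) give

$$|x+h|^p\ge\big(1+(x\mid h)\big)^p+\tfrac p8|h^\perp|^2\ge1+p(x\mid h)+\tfrac p{10}|h|^2 .$$

By (iv) and (v),

$$F(x+h)-F(x)\ge(\nabla F(x)\mid h)+\tfrac p{10}|h|^2-4\epsilon .$$

When we add (i), the linear terms cancel, leaving $f(x+h)-f(x)\ge p|h|^2/20-4\epsilon$. This is positive if $|h|^2>80\epsilon/p$.

Finally, if $|h|^2\le80\epsilon/p$, then $|h|^{1-p}\le CN^{-15}$. By (i), (ii) and (iii),

$$f(x+h)-f(x)\ge\tfrac12N^{-12}|h|^p-2N^2|h|>0 .$$

Q.E.D.

The number of auxiliary forms in Lemma 4.1 is a high power of $n$. To make it linear in $n$, we shall combine many blocks of bounded dimension. For this we need the corners of each block to be exactly tied.

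We say that $N>\nu$ affine functions on $\mathbb R^\nu$ are in *general position* if any $\nu$ of them have a unique common zero, at which no other one vanishes.

**Lemma 4.2.** *Let $a_1,\dots,a_N$ be in general position on $\mathbb R^\nu$, and let $X$ be the set of their $\binom N\nu$ common zeros. There are finitely many affine functions $\ell_j$, none vanishing at a point of $X$, and positive weights $\eta,w_j$, such that*

$$f=\eta\sum_i|a_i|^p+\sum_jw_j|\ell_j|^p$$

*has the following properties.*

(i) *$f=\nu+1$ on $X$, and $f>\nu+1$ elsewhere.*

(ii) *At each $x\in X$, the sum of the terms not vanishing at $x$ has gradient zero.*

(iii) *Arbitrary values and gradients on $X$ can be interpolated by a real linear combination of the $|\ell_j|^p$.*

*Proof.* Here constants may depend on the given arrangement. We first obtain (i) with auxiliary hyperplanes passing through $X$, and then move these hyperplanes off $X$.

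Choose independent linear forms $\theta_1,\dots,\theta_\nu$, each injective on $X$. Only finitely many $\xi$ satisfy $\theta_s(\xi)\in\theta_s(X)$ for $1\le s\le\nu$. Choose $\theta_0$ injective on this finite set. Then

$$X=\{\xi:\theta_s(\xi)\in\theta_s(X)\ \text{for } 0\le s\le\nu\}.$$

Applying Lemma 3.1 once for each $s$, we find a positive combination $H$ of the functions $|\theta_s(\xi-x)|^p$, $x\in X$, which equals $\nu+1$ on $X$ and is larger elsewhere. Its cusps on $X$ and its growth at infinity give $H\ge\nu+1+c\operatorname{dist}(\xi,X)^p$.

Let $P=\sum|a_i|^p$. By the invertibility in Lemma 3.1, some function $P+\sum_xu_x|\theta_0(\xi-x)|^p$ vanishes on $X$. By (2.3), its absolute value is at most $C\operatorname{dist}(\xi,X)^p$. Adding a small positive multiple of it to $H$, we obtain

$$f_0(\xi)=\eta P(\xi)+\sum_{s=0}^\nu\sum_{x\in X}w_{sx}|\theta_s(\xi-x)|^p,$$

which has positive weights and satisfies (i).

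For a positive integer $J$ and $\delta>0$, define

$$\sigma_\delta(t)=\frac1{2J}\sum_{j=1}^J\Big(|t+(j-\tfrac12)\delta|^p+|t-(j-\tfrac12)\delta|^p\Big),$$

$$\chi_\delta(t)=\delta^{1-p}\big(|t+\delta/2|^p-|t-\delta/2|^p\big).$$

Then $\sigma_\delta'(0)=\chi_\delta(0)=0$ and $\chi_\delta'(0)=2^{2-p}p$. For fixed $J$, as $\delta\to0$, we have $\sigma_\delta\to|t|^p$ and $\chi_\delta\to0$ uniformly on $\mathbb R$, and in $C^1$ on compact sets avoiding $0$. Moreover,

$$\sigma_\delta(t)-\sigma_\delta(0)\ge-C|t|^p/J,\qquad|\chi_\delta(t)|\le2\delta^{1-p}|t|^p, \tag{4.2.1}$$

with $C$ independent of $J$ and $\delta$.

The second inequality follows from (2.3). For the first, we may take $\delta=1$ and $t\ge0$. Observe that

$$2J\big(\sigma_1(u+1)-\sigma_1(u)\big)=|u+\tfrac12+J|^p-|u+\tfrac12-J|^p\ge0\qquad(u\ge-\tfrac12).$$

Thus $\sigma_1(t)\ge\sigma_1(u)$ for some $u$ with $|u|\le\min\{t,\frac12\}$. Since $\sum_j(j-\frac12)^{p-2}$ converges, (2.4) gives $\sigma_1(u)-\sigma_1(0)\ge-Cu^2/J\ge-Ct^p/J$.

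Now consider

$$f(\xi)=\eta P(\xi)+\sum_{s=0}^\nu\sum_xv_{sx}\sigma_\delta(\theta_s(\xi-x))+\sum_{s=1}^\nu\sum_x\beta_{sx}\chi_\delta(\theta_s(\xi-x)),$$

where $v_{sx}=w_{sx}$ for $s\ge1$, while the $v_{0x}$ and $\beta_{sx}$ are unknown. The $\ell_j$ are the functions $\theta_s(\xi-x)\pm(j-\frac12)\delta$. For small $\delta$, none vanishes at a point of $X$.

Property (ii) and the requirement $f=\nu+1$ on $X$ form a square linear system in the unknowns. Its matrix and right side converge as $\delta\to0$. In the limit, the equations for the values involve only the $v_{0x}$, through the invertible matrix of Lemma 3.1, and have the solution $v_{0x}=w_{0x}$. The $\beta$'s enter the limiting equation for the gradient at $x$ only through $2^{2-p}p\sum_{s\ge1}\beta_{sx}\theta_s$. The limiting matrix is therefore invertible.

For small $\delta$ this proves (iii), and gives a solution with $v_{0x}\to w_{0x}$ and $\beta_{sx}$ bounded. The weights of the $|\ell_j|^p$ are $v_{sx}/(2J)$ or $v_{sx}/(2J)\pm\beta_{sx}\delta^{1-p}$, so they are positive.

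It remains to choose $J$ and verify (i). On passing from $x\in X$ to $x+h$, the principal terms vanishing at $x$ increase by at least $c_1|h|^p$, where $c_1>0$ is independent of $J$ and $\delta$. By (4.2.1), we can fix $J$ so large that, for all small $\delta$, the auxiliary terms indexed by $x$ together decrease by at most $c_1|h|^p/2$. All other terms are Lipschitz near $x$, uniformly for small $\delta$. Hence $f>\nu+1$ in a punctured neighborhood of $x$ that does not depend on $\delta$.

Outside these neighborhoods, $f_0-(\nu+1)\ge c(1+|\xi|^p)$, while $|f-f_0|\le o(1)(1+|\xi|^p)$ as $\delta\to0$. This proves (i). Q.E.D.

**Lemma 4.3.** *Let $f_1,\dots,f_t$ be given by Lemma 4.2, in dimensions $n_1,\dots,n_t$ with sum $n$, and with sets of minima $X_1,\dots,X_t$. Regard all their affine functions as linear forms in $(z_0,\xi)=(z_0,\xi_1,\dots,\xi_t)\in\mathbb R^{n+1}$, using one common homogenizing variable $z_0$. After a change of the auxiliary weights, every $(1,x)$ with $x\in X=X_1\times\dots\times X_t$ is a balanced corner at which only principal forms vanish.*

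*Proof.* By general position, the forms have rank $n+1$. Exactly $n$ of them vanish at $(1,x)$, and these are independent and principal.

By Lemma 4.2(iii), there is a combination $\psi_j$ of the auxiliary terms of $f_j$ with value $|x_j|^2$ and gradient $2x_j$ at each $x_j\in X_j$. Let $F_\kappa$ be the homogenization of $\sum_j(f_j+\kappa\psi_j)(\xi_j)$. For small $\kappa\ge0$ all weights are positive, so the finite set of corners is independent of $\kappa$.

Fix $x\in X$ and put $\lambda=F_\kappa(1,x)$. By Lemma 4.2(ii) and homogeneity, the differential in Definition 3.2 is proportional to

$$\varphi(z_0,\xi)=z_0+\frac{2\kappa}{p\lambda}(x\mid\xi-z_0x).$$

We must check that $\lambda|\varphi(z)|^p<F_\kappa(z)$ at every other corner $z$. If $z$ is not proportional to a point of $\{1\}\times X$, this holds at $\kappa=0$ by Lemma 4.2(i), and hence for small $\kappa$. If $z=(1,y)$ with $y\in X\setminus\{x\}$, then $\varphi(z)>0$ for small $\kappa>0$, and concavity of $t^p$ gives

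$$\lambda\varphi(z)^p\le\lambda+2\kappa(x\mid y-x)<\lambda+\kappa(|y|^2-|x|^2)=F_\kappa(z).$$

Q.E.D.

## 5. Main Theorems

**Theorem 5.1.** *For each $0<p<1$ there is a constant $C$ such that, for all $m>n\ge1$,*

$$V_p(m,n)\ge\left(1-Cn^2m^{-\alpha}\right)\binom mn,\qquad\alpha=\frac{p(1-p)}{63}.$$

*Proof.* Put $N=\lfloor m^\alpha\rfloor$. We may assume that $N/n^2$ exceeds a large constant depending on $p$, since otherwise the assertion is vacuous for large $C$. Take $M$ from Lemma 4.1, and let $L=\lfloor(m-M)/N\rfloor$. Then

$$M+N\le3m^{62/63}\le3m/N,$$

so $NL\ge(1-3/N)m$ and $L\ge2$. Lemmas 3.3 and 4.1 give

$$V_p(m,n)\ge\Big(1-\frac CN\Big)\binom NnL^n\ge\Big(1-\frac CN\Big)\Big(1-\frac{n^2}N\Big)\Big(1-\frac{3n}N\Big)\frac{m^n}{n!},$$

where we have used the monotonicity in Lemma 2.1. Q.E.D.

**Corollary 5.2.** *For fixed $0<p<1$, we have $V_p(m,n)\sim\binom mn$ as $m\to\infty$ with $n=o(m^{\alpha/2})$. In particular, this holds for every fixed $n$.*

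**Theorem 5.3.** *For each $0<p<1$ and $\epsilon>0$ there is a constant $C(p,\epsilon)$ such that*

$$V_p(m,n)\ge e^{-\epsilon n}\binom mn\qquad\text{whenever } n\ge1 \text{ and } m\ge C(p,\epsilon)\,n.$$

*Proof.* By Stirling's formula, choose $\nu$ such that $j^j/j!\ge e^{(1-\epsilon/2)j}$ for all $j\ge\nu$. Choose an integer $R\ge2$ with $1-1/R>e^{-\epsilon/2}$.

If $n<2\nu$, use one block, of dimension $n_1=n$. Otherwise write $n=n_1+\dots+n_t$ with $\nu\le n_j<2\nu$. In either case,

$$\frac{n!}{n^n}\prod_j\frac{n_j^{n_j}}{n_j!}\ge e^{-\epsilon n/2}. \tag{5.3.1}$$

Apply Lemma 4.2 in dimension $n_j$ with $Rn_j$ principal functions. There are finitely many possible dimensions, so each block needs at most $M=M(p,\epsilon)$ auxiliary functions. Lemma 4.3 gives a system with $Rn$ principal forms, at most $Mn$ auxiliary forms, and $\prod_j\binom{Rn_j}{n_j}$ balanced corners of the kind required in Lemma 3.3.

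Put $L=\lfloor(m/n-M)/R\rfloor$. When $m/n$ is large enough, $L\ge2$ and $(R-1)L\ge e^{-\epsilon/2}m/n$. By Lemma 3.3 and (5.3.1),

$$V_p(m,n)\ge L^n\prod_j\binom{Rn_j}{n_j}\ge\big((R-1)L\big)^n\prod_j\frac{n_j^{n_j}}{n_j!}\ge e^{-\epsilon n}\frac{m^n}{n!}.$$

Q.E.D.

By Lemma 2.1, the examples in both theorems can be taken rational and satisfying the Haar condition. If $\varphi$ exposes $y\in Y$, choose $A$ with range $\ker\varphi$ and put $b=y$. By (2.2), $y$ is then the unique optimal residual in (P). Thus every corner we have counted is the only answer to some problem with the same augmented column space $Y$.

The interpolation property behind the notion of a corner is due to Motzkin and Walsh [7]. Owens and Sreedharan [8] proved the bound $\binom mn$ without the Haar condition. Their equality statement counts all corners, and by Remark 2.2 it does not determine how many are exposed. Ge, Jiang and Ye [5] showed that global $l_p$ minimization is strongly NP-hard, which does not determine this number either. The convex hull of $B$ is the unit ball of the Banach envelope of $Y$. Such envelopes were studied, with regard to Banach–Mazur distances, by Peck [9] and by Bastero, Bernués and Peña [1]. We know of no earlier asymptotic determination of their maximal number of vertices.

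Two ideas used above are borrowed. Statement (v) in Lemma 4.1 is the usual random construction of almost Euclidean sections; see Dilworth [3] for the quasi-normed setting. Lemma 3.3 is an analogue of the blow-up operation of extremal hypergraph theory.

## 6. Small Codimension

We now fix $k=m-n$ and regard $Y$ again as a subspace of $\mathbb R^m$, of codimension $k-1$. The corners are its nonzero vectors of minimal support. Let $e_1,\dots,e_m$ be the unit vectors, and put

$$d(i,j)=\min_{w\in Y}\|e_i-e_j-w\|_p,\qquad\rho_p=2^{-p}-\tfrac12>0 .$$

**Lemma 6.1.** *If $y$ is an exposed corner, $i\ne j$ and $y_iy_j>0$, then $d(i,j)\ge\rho_p$.*

*Proof.* We may assume that $y_i\ge y_j>0$. Let $\varphi$ expose $y$, with $\varphi(y)=1$. Take any $w=e_i-e_j+r\in Y$ and put $\lambda=\varphi(w)$. For $t>0$, the vector $h=t(w-\lambda y)$ lies in $\ker\varphi$. Its coordinates are $h_l=u_ly_l+tr_l$, where

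$$u_i=t(1/y_i-\lambda),\qquad u_j=t(-1/y_j-\lambda),\qquad u_l=-t\lambda\quad(l\ne i,j).$$

Choose $t$ so that $\max\{|u_i|,|u_j|\}=1$. Every $u_l$ lies between $u_j$ and $u_i$, and $t/y_j\le u_i-u_j\le2$.

For $|u|\le1$ we have $|1+u|^p+|1-u|^p\le2$, and the left side equals $2^p$ when $|u|=1$. Hence, by (2.2) and subadditivity,

$$2\|y\|_p\le\|y+h\|_p+\|y-h\|_p\le2\|y\|_p-(2-2^p)y_j^p+2(2y_j)^p\|r\|_p .$$

Thus $\|r\|_p\ge(2-2^p)/2^{1+p}=\rho_p$. Q.E.D.

**Theorem 6.2.** *Let $0<p<1$, and for $m>k\ge1$ put $\pi(m,k)=V_p(m,m-k)/\binom mk$.*

(i) *If $k\le2$, then $\pi(m,k)=1$.*

(ii) *$\pi(m,k)$ is nonincreasing in $m$ and is at least $k!/k^k$.*

(iii) *If $k\ge3$, $Q=(1+4/\rho_p)^{(k-1)/p}$ and $m>2Q$, then*

$$\pi(m,k)\le1-Q^{-2}(1-2Q/m)^3 .$$

*In particular, (1.2) holds.*

*Proof.* (i) For $k=1$ we have $Y=\mathbb R^m$, and each $e_i$ is exposed. For $k=2$, take $Y=\{y:\sum y_l=0\}$. Its corners are the vectors $e_i-e_j$, and each is exposed by the corresponding form $y_i-y_j$.

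(ii) We use the averaging argument of Katona, Nemetz and Simonovits [6]. Take an extremal Haar system with $n=m-k\ge2$. Each exposed corner has exactly $n$ zero coordinates, and it remains exposed in every section $Y\cap\{y_j=0\}$ that contains it. Hence

$$nV_p(m,n)\le mV_p(m-1,n-1),$$

which says that $\pi(m,k)\le\pi(m-1,k)$.

For the lower bound we may therefore assume that $k$ divides $m$. Divide the coordinates into $k$ equal groups, and let $Y$ consist of the vectors whose $k$ group sums agree. Its corners are the vectors $e_i-e_j$ with $i,j$ in one group, and the indicator vectors of sets $T$ containing one index from each group. For small $\delta>0$, the form $\sum_ly_l+\delta\sum_{l\in T}y_l$ exposes the indicator of $T$. This gives $(m/k)^k\ge(k!/k^k)\binom mk$ exposed corners.

(iii) We use a volume argument in the quotient, as is customary for Gelfand widths; compare [4]. The quotient metric on $\mathbb R^m/Y$ is translation invariant and $p$-homogeneous. A ball of radius $t$ therefore has volume proportional to $t^{(k-1)/p}$.

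The images of the $e_i$ lie in the unit ball. Choose a maximal subset of them with mutual distances at least $\rho_p/2$. The open balls of radius $\rho_p/4$ about these points are disjoint and lie in the ball of radius $1+\rho_p/4$. Thus there are at most $Q$ points. By maximality, the indices fall into at most $Q$ classes, with $d(i,j)<\rho_p$ inside each class.

Among three nonzero real numbers, two have the same sign. By Lemma 6.1, the support of an exposed corner therefore meets each class at most twice. For an extremal Haar system, different corners have different supports, all of size $k$. Hence $1-\pi(m,k)$ is at least the probability that a random $k$-element set contains three indices from one class.

Let the classes have sizes $m_s$. Considering only the first three elements of a random ordered set, and using convexity, we see that this probability is at least

$$\frac{\sum_sm_s(m_s-1)(m_s-2)}{m(m-1)(m-2)}\ge\frac{\sum_s\max\{m_s-2,0\}^3}{m^3}\ge\frac{(m-2Q)^3}{Q^2m^3}.$$

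Q.E.D.

## 7. The $l_1$-Case

When $p=1$, every corner $x$ is exposed by $\varphi=\sum_j(\operatorname{sgn}r_j(x))\,r_j$. Indeed $|\varphi(z)|\le f(z)$, and equality forces every form vanishing at $x$ to vanish at $z$. Thus $V_1(m,n)=\binom mn$. Since (2.1) need only be checked at finitely many corners, the equality $V_p(m,n)=\binom mn$ persists for fixed $m,n$ and all $p$ sufficiently close to $1$. Theorem 6.2 shows that, for fixed $m-n\ge3$, no single $p<1$ works for all $m$.

For $n=1$ equality holds for every $p$, since $m$ forms of equal length at equal angles in the plane give corners of $B$ lying on a circle. We have not decided whether equality can hold for fixed $p<1$, fixed $n\ge2$ and arbitrarily large $m$. Nor have we determined the exponential growth rate of $V_p(2n,n)$. The exponent in Theorem 5.1 has not been optimized.

## References

1. J. Bastero, J. Bernués, and A. Peña, The theorems of Carathéodory and Gluskin for $0<p<1$, *Proc. Amer. Math. Soc.* **123** (1995), 141–144.
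2. G. Björck, Distributions of positive mass, which maximize a certain generalized energy integral, *Ark. Mat.* **3** (1956), 255–269.
3. S. J. Dilworth, The dimension of Euclidean subspaces of quasi-normed spaces, *Math. Proc. Cambridge Philos. Soc.* **97** (1985), 311–320.
4. S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, The Gelfand widths of $\ell_p$-balls for $0<p\le1$, *J. Complexity* **26** (2010), 629–640.
5. D. Ge, X. Jiang, and Y. Ye, A note on the complexity of $L_p$ minimization, *Math. Programming* **129** (2011), 285–299.
6. G. Katona, T. Nemetz, and M. Simonovits, On a problem of Turán in the theory of graphs, *Mat. Lapok* **15** (1964), 228–238.
7. T. S. Motzkin and J. L. Walsh, Least $p$th power polynomials on a real finite point set, *Trans. Amer. Math. Soc.* **78** (1955), 67–81.
8. R. W. Owens and V. P. Sreedharan, Algorithms for solving overdetermined systems of linear equations in the $l_p$-metric, $0<p<1$, *J. Approximation Theory* **24** (1978), 1–17.
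9. N. T. Peck, Banach–Mazur distances and projections on $p$-convex spaces, *Math. Z.* **177** (1981), 131–142.
10. I. J. Schoenberg, On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space, *Ann. of Math.* **38** (1937), 787–793.
11. R. Vershynin, "High-Dimensional Probability," Cambridge Univ. Press, Cambridge, 2018.
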